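# Efficient Pairs and the Optimal Schedule in the Random Two Stage Interval Time Minimizing Transportation Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Two Stage Interval Time Minimizing Transportation Problem is solved by generating efficient pairs of Stage-I and Stage-II shipment times. The present paper asks how many such pairs a random instance has, and which of them is optimal. There are $m\sim\rho n$ sources with a common availability interval $[a,a+c]$ and $n$ destinations with a common demand $b$, where $b/c$ is rational and $a\rho<b<(a+c)\rho$. The shipment times are independent and exponential with a common mean. For almost all $(\rho,a)$, the number of efficient pairs is shown to be $n^{\max(\theta,0)+o(1)}$ with probability tending to one, where $\theta$ is given by a finite system of equations. Whenever $\theta<0$, this number divided by $\ln\ln n$ converges in probability to an explicit integer. For all admissible parameters, with probability tending to one, the optimal Stage-I time can be read directly from the rows and columns of the time matrix, so that no enumeration of pairs is needed.

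**Keywords:** Combinatorial Optimization, Time Minimizing Transportation Problem, Efficient Pairs, Random Graphs, Phase Transition.

## Introduction

Let $I=\{1,\dots,m\}$ be a set of sources, $J=\{1,\dots,n\}$ a set of destinations, and $t_{ij}$ the shipment time on route $(i,j)$. The time minimizing transportation problem (TMTP) asks for a schedule whose slowest used route is as fast as possible. In the Two Stage Interval TMTP (Sonia, Malhotra and Puri, 2004), source $i$ must send out exactly $a_i$ units in Stage-I and may send up to $a_i'-a_i$ further units in Stage-II. The two stages together meet the demands exactly, and the sum of their times is minimized.

Sonia, Malhotra and Puri generate pairs of stage times in which neither time can be lowered without raising the other, and regard some enumeration as unavoidable. Their bound on the number of steps is linear in the number of distinct route times, yet none of their 23 reported test problems produces more than four pairs. Two questions arise. Does the number of pairs stay small on large random instances? Is it necessary to examine them?

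The problem was revisited by Sharma, Dahiya and Verma (2008). Capacitated and multi-stage relatives have been studied more recently (Xie and Li, 2022), (Kaur, Jain, Sharma and Dahiya, 2024), (Paladugu and Khurana, 2026). These works concern algorithms and worst-case complexity. Probabilistic results are available for the single-stage bottleneck assignment problem (Pferschy, 1996), (Spivey, 2011). They rest on the fact that a random bipartite graph acquires a perfect matching when its last isolated vertex disappears (Erdős and Rényi, 1964), (Bollobás and Thomason, 1985). Smoothed bounds on Pareto sets (Röglin, 2020) concern randomly perturbed linear objectives, whereas both objectives here are bottlenecks of one matrix. No earlier probabilistic analysis of the two-stage problem is known to us.

Throughout, $a_i=a$, $a_i'=a+c$, every demand equals $b$, and

$$m/n\to\rho,\qquad a\rho<b<(a+c)\rho .$$

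Here $a>0$ is real and $b,c$ are positive integers, which covers every rational $b/c$ after scaling. The $t_{ij}$ are independent exponential variables of mean one. Let $Z_n$ be the number of efficient pairs and $\kappa=\max(1,1/\rho)$. Constants $0<\gamma\le\gamma^+<1$ are defined below; they coincide for almost all $(\rho,a)$. The following statements are proved, each with probability tending to one.

1. $Z_n$ lies between $n^{(1-\kappa\gamma^+)^+-o(1)}$ and $n^{(1-\kappa\gamma)^++o(1)}$ (Theorem 7). Thus the exponent of the abstract is $\theta=1-\kappa\gamma$, and $Z_n$ exceeds a positive power of $n$ whenever $\rho\ge1$.
2. If $\kappa\gamma>1$, then (Theorem 8)
$$Z_n=\Big(\lceil b/a\rceil+\lceil b/c\rceil-2\lceil b/(a+c)\rceil+o(1)\Big)\ln\ln n .$$
3. The optimal Stage-I time is the least $x$ such that every row of $(t_{ij})$ has at least $\lceil a/b\rceil$ entries not exceeding $x$ and every column has at least $\lceil b/a\rceil$ such entries (Theorem 9).

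For example, a square problem with intervals $[1,3]$ and demands $2$ has $n^{0.404\ldots+o(1)}$ efficient pairs. The first two statements depend only on the order of the times, so they hold for every continuous distribution.

The theory is developed in the next section. An algorithm, a numerical illustration and concluding remarks follow it.

## Theoretical Development

### Mathematical Formulation

A pair $(x,y)$ is *feasible* if some schedule has Stage-I time at most $x$ and Stage-II time at most $y$. It is *efficient* if it is a minimal feasible pair. The optimal value is the least $x+y$ over the efficient pairs.

Let $G_x$ be the bipartite graph of the routes with $t_{ij}\le x$. Write $N_x(\cdot)$ for neighbourhoods in $G_x$ and $d_j(x)$ for the degree of destination $j$. The symbol $x-$ denotes a value immediately below $x$. For $K\subseteq J$ put

$$f_{x,y}(K)=b|K|-a|N_x(K)|-c|N_y(K)| .$$

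The first theorem is a form of the theorem of Mendelsohn and Dulmage (1958).

**Theorem 1** The pair $(x,y)$ is feasible if and only if

$$a|S|\le b|N_x(S)|\quad\text{for all } S\subseteq I,\tag{1}$$

$$f_{x,y}(K)\le0\quad\text{for all } K\subseteq J.\tag{2}$$

*Proof* Necessity is clear. Represent each source by two copies, one with supply $a$ and the routes of $G_x$, the other with supply $c$ and the routes of $G_y$. By (1), some flow exhausts all the first copies. By (2), a maximum flow meets all demands. Augmenting the former flow along shortest paths never lowers the amount leaving a copy, and so ends in the required schedule. ■

Let $\alpha$ be the least $x$ satisfying (1). The abbreviation *whp* means with probability $1-o(1)$, and *wop* means with probability $1-O(n^{-A})$ for every fixed $A$.

Two standard properties of a supermodular set function $\phi$ will be used (Topkis, 1978). Let $\pi,\pi'$ be nondecreasing set functions.

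- **(S1)** A minimal maximizer of $\phi-\pi$ is contained in every maximizer of $\phi$.
- **(S2)** $\max(\phi-\pi)-\max(\phi-\pi-\pi')\le\max\phi-\max(\phi-\pi')$.

Both follow by applying $\phi(K\cup K')+\phi(K\cap K')\ge\phi(K)+\phi(K')$ to a pair of maximizers. For (S2), take maximizers of $\phi-\pi$ and $\phi-\pi'$.

### The Stage-II Problem and the Exponent

For a bipartite graph $G$ and $R\subseteq J$, define

$$h_G(K)=b|K|-c|N(K)|,\qquad \operatorname{def}_R(G)=\max_K\big(h_G(K)-|K\cap R|\big).$$

The function $h_G$ is supermodular. The number $\operatorname{def}_R(G)$ is the least unmet demand when only the Stage-II supplies are used and the demands in $R$ are lowered by one. Write $\operatorname{def}=\operatorname{def}_\emptyset$ and $g_G(R)=\operatorname{def}(G)-\operatorname{def}_R(G)$.

Fix $\lambda>0$ and $\delta\in[0,1]$. Let $B$ equal $b-1$ with probability $\delta$ and $b$ otherwise. Given laws for $X\in\{0,\dots,b\}$ and $Y\in\{0,\dots,c\}$, let $U$ be a sum of Poisson$(\lambda)$ many copies of $X$, and $V$ a sum of Poisson$(\rho\lambda)$ many copies of $Y$. All these variables are independent. Consider the equations

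$$X\overset d=(B-V)^+,\qquad Y\overset d=(c-U)^+\tag{3}$$

and the function

$$\Phi=\mathbb E(B-V)^++\rho\,\mathbb E(c-U)^++\rho\lambda\,\mathbb E\min(X,Y)-\rho c .$$

Let $F(\rho,\lambda,\delta)$ be the maximum of $\Phi$ over the solutions of (3).

The following published result is needed (Leconte, Lelarge and Massoulié, 2013, Theorem 1, with non-binding edge capacities). Suppose $ny\to\lambda$ and $|R|=\lfloor\delta n\rfloor$. Then the maximum flow in $G_y$, with the above supplies and demands, divided by $n$, converges to the minimum over (3) of

$$\mathbb E\min(B,V)+\rho\,\mathbb E\Big[\Big(c-\sum_iY_i'\Big)^+\mathbf 1(\text{the sum is nonempty})\Big].$$

Here $X_i$ are the terms of $U$, and $Y_i'=(c-U+X_i)^+$.

Treating $U\le c$ and $U>c$ separately shows that the expression in square brackets equals $\min(c,U)-\sum_i\min(X_i,Y_i')$. The last sum has mean $\lambda\mathbb E\min(X,Y)$. Moreover, altering the routes of one source changes $\operatorname{def}_R$ by at most $c$. The bounded differences inequality therefore gives, for every $\varepsilon>0$,

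$$|\operatorname{def}_R(G_y)/n-F(\rho,\lambda,\delta)|<\varepsilon\quad\text{wop}.\tag{4}$$

The function $F$ is locally Lipschitz, since one source, one route or one unit of demand has a bounded effect on $\operatorname{def}_R$. It is strictly decreasing in $\lambda$, since additional random routes match a positive fraction of the isolated sources to isolated destinations.

At $\delta=0$, it tends to $b$ as $\lambda\to0$. It tends to $(b-c\rho)^+<a\rho$ as $\lambda\to\infty$, because for large $\lambda$ whp any $\varepsilon n$ sources and any $\varepsilon n$ destinations are joined by a route. Hence there is a unique $\lambda^*$ with

$$F(\rho,\lambda^*,0)=a\rho .$$

**Theorem 2** The limit

$$\gamma(\rho,\lambda)=\lim_{\delta\downarrow0}\frac{F(\rho,\lambda,0)-F(\rho,\lambda,\delta)}{\delta}$$

exists, is nonincreasing in $\rho$, and equals $\Pr(X>0)$ for some maximizing solution of (3) at $\delta=0$. Put

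$$\gamma=\gamma(\rho,\lambda^*),\qquad\gamma^+=\lim_{\rho'\uparrow\rho}\gamma(\rho',\lambda^*).$$

Then $0<\gamma\le\gamma^+<1$. Further, $\gamma=\gamma^+$ if the maximizing solution at $(\rho,\lambda^*,0)$ is unique. For fixed $b,c$, this equality holds for almost all $(\rho,a)$.

*Proof* The derivative of $\Phi$ with respect to the law of $X$, along a signed measure $\nu$ of total mass zero, is

$$\rho\lambda\sum_k\nu(k)\big[\mathbb E(c-U-k)^++\mathbb E\min(k,Y)\big].$$

At a solution of (3) the bracket equals $\mathbb EY$ for every $k$, so the derivative vanishes. The same holds for the law of $Y$. Also $\partial\Phi/\partial\delta=-\Pr(V<b)$.

Both (3) and $\Phi$ are built from polynomials and exponentials in finitely many variables, and the real exponential field is o-minimal (Wilkie, 1996). By definable choice and the monotonicity theorem (van den Dries, 1998), maximizing solutions can be chosen along a curve that is $C^1$ on some interval $0<\delta<\delta_0$ and has a limit at $0$. By continuity, the limit is a maximizing solution at $\delta=0$. Along the curve $\partial F/\partial\delta=-\Pr(V<b)$, and at the limit $\Pr(V<b)=\Pr(X>0)$. This proves existence and the formula.

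By (S2), adding sources cannot increase $g_G(R)$. With (4), this gives monotonicity in $\rho$.

At $\delta=0$, every solution has $\Pr(X>0)\ge e^{-\rho\lambda}$ and $\Pr(Y=c)\ge e^{-\lambda}$. The latter bounds $\Pr(V\ge b)$ away from zero, locally uniformly in $\rho$. Hence $0<\gamma\le\gamma^+<1$.

A limit of maximizing solutions as $\rho'\to\rho$ is maximizing, so uniqueness implies $\gamma=\gamma^+$. Finally, each monotone function $\gamma(\cdot,\lambda)$ has countably many discontinuities, so the exceptional $(\rho,\lambda)$ form a null set. For fixed $\rho$, the map $\lambda\mapsto a=F(\rho,\lambda,0)/\rho$ is locally Lipschitz. By Fubini's theorem, the exceptional $(\rho,a)$ also form a null set. ■

The next theorem interprets these constants. Let $K^*$ be the smallest maximizer of $h_G$.

**Theorem 3** For every $\varepsilon>0$ there is $\omega>0$ with the following property. Let $ny\to\lambda^*$ and $G=G_y$, and let $W$ be the smallest maximizer of $h_G(K)-\omega|K|$. Then wop

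$$|K^*|\le(\gamma^++\varepsilon)n,\qquad |W|\ge(\gamma-\varepsilon)n .$$

Moreover,

$$h_G(K)\le\operatorname{def}(G)-\omega|W\setminus K|\quad\text{for all }K\subseteq J.\tag{5}$$

*Proof* Supermodularity gives $h_G(K)\le h_G(K\cup W)+h_G(K\cap W)-h_G(W)$. The choice of $W$ gives $h_G(K\cap W)-h_G(W)\le-\omega|W\setminus K|$. These prove (5).

Since $h_G(W)\ge\operatorname{def}(G)-\omega n$, we have $g_G(R)\le\omega n+|W\cap R|$. Average this over all $R$ of size $\lfloor\delta n\rfloor$. The average of $g_G(R)$ has bounded differences, so for small fixed $\delta$ it is wop at least $(\gamma-\varepsilon/2)\delta n$ by (4). Taking $\omega=\varepsilon\delta/2$ gives the bound on $|W|$.

For $K^*$, choose $\rho'<\rho$ with $\gamma(\rho',\lambda^*)<\gamma^++\varepsilon/4$. Let $G'$ be the part of $G$ on the first $\lfloor\rho'n\rfloor$ sources. Call a destination *marked* if it is the only neighbour of one of the other sources. Wop a fixed positive fraction of the destinations is marked.

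List the marked destinations in random order, followed by the unmarked ones in random order. The resulting order $j_1,j_2,\dots$ is uniform and independent of $G'$. Put $R_k=\{j_1,\dots,j_k\}$ and $r=\lfloor\delta n\rfloor$. Choose a fixed $\delta<\varepsilon/4$ so small that wop all of $R_r$ is marked and, by (4),

$$g_{G'}(R_r)\le(\gamma^++\varepsilon/2)r .$$

Let $K_k$ be the smallest maximizer of $h_{G'}(K)-|K\cap R_k|$. When $R_k$ is marked, this function minus $h_G(K)$ is nondecreasing in $K$. Thus (S1) gives $K^*\subseteq K_k$ for $k\le r$.

The increments $g_{G'}(R_{k+1})-g_{G'}(R_k)$ lie in $\{0,1\}$, and an increment equals $1$ if $j_{k+1}\in K_k$. Given $G',j_1,\dots,j_k$, that event has probability at least $|K_k|/n-\delta$. By Azuma's inequality, wop

$$g_{G'}(R_r)\ge\sum_{k<r}\big(|K_k|/n-\delta\big)-n^{2/3}\ge r\big(|K^*|/n-\delta\big)-n^{2/3}.$$

Comparing the two bounds on $g_{G'}(R_r)$ completes the proof. ■

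### Strategy for Counting the Pairs

When Stage-II is as fast as possible, the set $K^*$ must absorb almost the whole on-hand stock. Sources with no Stage-I route into $K^*$ obstruct this, and their disappearance as the Stage-I time grows produces efficient pairs. The remaining pairs are caused by single destinations with few fast routes. The next three theorems make this description precise.

Put

$$L=\ln n,\quad n_0=\lceil n/\sqrt L\rceil,\quad w=L^4/n^2,\quad x_0=\frac L{2n},\quad x_\infty=\frac{4\kappa L}{\gamma n},$$

and $C=1+\max\{a/b,\ b/\min(a,c)\}$. A set is *large* if it has at least $n_0$ elements, and *small* otherwise. Define

$$D(x,y)=\max_{K\text{ large}}f_{x,y}(K),\qquad\Delta(y)=\operatorname{def}(G_y)-am .$$

Let $\beta$ be the least $y$ with $\Delta(y)\le0$. Every feasible pair has $x\ge\alpha$ and $y\ge\beta$.

By (4), there are $y_\pm=(\lambda^*\pm\zeta_n)/n$, with $\zeta_n\to0$ slowly, such that whp

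$$\Delta(y_-)>0,\qquad\Delta(y_+)<-an_0 .\tag{6}$$

The interval $[y_-,y_+]$ is called the *window*. It contains $\beta$ whp.

Let $\tau_k$ be the least $x$ at which all destinations have degree at least $k$. Let $\alpha_0$ be the least $x$ at which all sources have degree at least $\lceil a/b\rceil$. Put

$$k_0=\lceil b/(a+c)\rceil,\quad k_1=\lceil b/a\rceil,\quad k_2=\lceil b/c\rceil,\quad x^*=\max(\alpha_0,\tau_{k_1}).$$

Three elementary facts will be used.

**(F1)** Wop every large set of sources and every large set of destinations are joined by a route of $G_{x_0}$. Indeed, the expected number of exceptions with both sizes $n_0$ is at most $e^{-n/2+o(n)}$.

**(F2)** At $x=(L+s\ln L)/m$, with $s$ and $d$ fixed, the destinations independently have degree $d$ with probability $(1+o(1))L^{d-s}/(d!\,n)$. Hence $m\tau_k=L+(k-1+o(1))\ln L$ whp. Similarly, whp $n\alpha_0=L+O(\ln L)$ and all degrees in $G_{x_\infty}$ exceed $C$. In particular, $x^*=(\kappa+o(1))L/n$.

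**(F3)** Whp no two route times are within $n^{-5}$ of each other, and no subinterval of $[0,1]$ of length $w$ contains more than $L^5$ of them. These follow from the union bound and Chernoff's bound.

On a grid of mesh at most $n^{-5}$, (F3) shows that each $G_y$ equals the graph at an adjacent grid point. A property of these graphs that holds wop at each point of the window, or of $[x_0,x_\infty]$, thus holds whp at all such points simultaneously. In particular, this applies to Theorem 3.

**Theorem 4** Whp $\alpha=\alpha_0$, and the following holds for all $x,y$ with $\max(x,y)\ge3L/(4m)$. If a small set violates (2), then a single destination violates (2).

*Proof* Put $z_0=3L/(4m)$. We claim that whp, for all $z\ge z_0$, there is no small $K$ such that $|K|\ge2$, $|N_z(K)|\le C|K|$, and $K\cup N_z(K)$ is connected in $G_z$.

Suppose $z\le x_\infty$. Such a set, with $k$ elements and $l\le Ck$ neighbours, has a spanning tree together with these neighbours in $G_{x_\infty}$. It also has no route of $G_{z_0}$ to any other source. The expected number of these configurations is at most

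$$\frac{n^km^l}{k!\,l!}\,k^{l-1}l^{k-1}x_\infty^{k+l-1}e^{-z_0k(m-l)}\le n^{1-(3/4-o(1))k},$$

where $k^l/l!\le e^k$ and $l^k/k!\le e^l$ were used. The sum over $2\le k<n_0$ and $l\le Ck$ is $o(1)$.

Suppose $z>x_\infty$. Some component of $K\cup N_{x_\infty}(K)$ in $G_{x_\infty}$ has at most $C$ times as many sources as destinations. By the preceding case it has a single destination, contradicting (F2). The claim follows.

Now take $z=\max(x,y)$ and an inclusion-minimal small violator $K$ of (2). Then $|N_z(K)|\le C|K|$. Also $K\cup N_z(K)$ is connected, since $f_{x,y}$ is additive over components. Thus $|K|=1$.

The same argument with the two sides exchanged shows that no small set violates (1) at $x=\alpha_0$. No large set does either, by (F1) and $am<b(n-n_0)$. Since $\alpha\ge\alpha_0$ always holds, $\alpha=\alpha_0$ whp. ■

**Theorem 5** Fix $\xi\in[1/2,4\kappa/\gamma]$ and $\varepsilon>0$, and put $x_\xi=\xi L/n$. Whp the following hold for all $y$ in the window.

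(i) $\Delta(y)\le D(x,y)\le\Delta(y)+an_0$ for all $x\ge x_0$.

(ii) If $\xi\gamma^+<1$, then $D(x_\xi,y)\ge\Delta(y)+n^{1-\xi\gamma^+-\varepsilon}$.

(iii) If $x\ge x_\xi$ and $K$ is large with $f_{x,y}(K)\ge\Delta(y)$, then $|I\setminus N_x(K)|\le n^{(1-\xi\gamma)^++\varepsilon}$. Consequently,
$$D(x,y)\le\Delta(y)+an^{(1-\xi\gamma)^++\varepsilon}.$$

(iv) If $\xi\gamma>1$, then $D(x_\xi,\beta)\le0$.

*Proof* We may take $\varepsilon$ small. With $S=I\setminus N_x(K)$,

$$f_{x,y}(K)=h_{G_y}(K)-am+a|S| .\tag{7}$$

The set $K^*$ is large, because $b|K^*|\ge\operatorname{def}(G_y)=(a\rho+o(1))n$. For large $K$, the set $S$ is small by (F1). These facts give (i).

Fix $y$, condition on $G_y$, and put $z=x_\xi-y$. Each route absent from $G_y$ belongs to $G_{x_\xi}$ independently with probability $1-e^{-z}$. Apply Theorem 3 with a tolerance much smaller than $\varepsilon$.

Wop a fixed positive fraction of the sources is isolated in $G_y$. Each of these independently has no route of $G_{x_\xi}$ into $K^*$ with probability $e^{-z|K^*|}\ge n^{-\xi\gamma^+-\varepsilon/2}$. Chernoff's bound and (7) give (ii) wop.

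In (iii), relations (5) and (7) give $\omega|W\setminus K|\le a|S|$. Thus the small set $S$ has at most $C'|S|$ neighbours in $W$ in the graph $G_{x_\xi}$, where $C'=a/\omega$. For a given set of size $s<n_0$, the conditional probability of this is at most

$$\sum_{l\le C's}\frac{(nzs)^l}{l!}\,e^{-zs(|W|-C's)}\le n^{-(\xi\gamma-\varepsilon/2)s}.$$

The routes already present in $G_y$ can only reduce this probability. The expected number of such sets of size $s$ is therefore at most

$$\Big(\frac{em}{s}\,n^{-\xi\gamma+\varepsilon/2}\Big)^s .\tag{8}$$

Summing over $s>n^{(1-\xi\gamma)^++\varepsilon}$ proves (iii) wop. The grid argument makes (ii) and (iii) simultaneous in $y$.

Finally, $\beta$ is a stopping time of the process $(G_y)$, so the same conditioning is valid at $y=\beta$. If $\xi\gamma>1$ and $\varepsilon<\xi\gamma-1$, the sum of (8) over $1\le s<n_0$ is $o(1)$. Thus whp a maximizer in $D(x_\xi,\beta)$ has $S=\emptyset$, and (7) gives (iv). ■

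**Theorem 6** Whp, for all $x\in[x_0,x_\infty]$ and all $y$ in the window,

$$D(x,y+w)\le D(x,y)-L .$$

*Proof* By the grid argument, it suffices to prove this wop for fixed $x,y$, with $w/2$ in place of $w$. Condition on $G_x$ and $G_y$, and write $f=f_{x,y}$ and $D=D(x,y)$. We may assume that $G_x$ has the property in (F1). We may also assume that the sets $I_0,J_0$ of isolated sources and destinations of $G_y$ both have size at least $\eta n$, for a constant $\eta>0$.

For every large $K$, (F1) gives

$$f(K\cup J_0)\ge f(K)+|J_0\setminus K|-an_0 .\tag{9}$$

Let $K'$ maximize $f(K)-\frac12|K\cap J_0|$ over the large sets, and put $J_1=J_0\cap K'$. Comparing $K'$ with $K'\cup J_0$ in (9) gives $|J_1|\ge|J_0|-2an_0$. We claim that

$$f(K)\le D-\tfrac12|J_1\setminus K|\quad\text{for every large }K.\tag{10}$$

If $K\cap K'$ is large, this follows from

$$f(K)\le f(K\cup K')+f(K\cap K')-f(K')$$

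and the choice of $K'$. Otherwise $|J_1\setminus K|\ge|J_1|-n_0\ge2an_0$, and (9) gives (10).

By (F1), a maximal matching between $I_0$ and $J_1$ in $G_x$ has at least $\eta n/2$ routes. Conditionally, each of them belongs to $G_{y+w/2}$ independently with probability at least $w/(2x)$. The expected number that do is at least a constant times $L^3$, so wop at least $2L$ do.

Consider one such route $(i,j)$ and any large $K$. If $j\notin K$, then $j$ contributes $1/2$ to the deduction in (10). If $j\in K$, then $i$ is a new Stage-II neighbour of $K$ and lowers its value by $c\ge1$. Summing over the routes gives $f_{x,y+w/2}(K)\le D-L$. ■

**Remark** For $x\ge x^*$, let $y(x)$ be the least $y$ such that $(x,y)$ is feasible. No single destination violates (2) in this range. By Theorems 4 and 5(i) and by (6), whp

$$y(x)=\min\{y:D(x,y)\le0\}\in(y_-,y_+].$$

Each jump of $y(\cdot)$ is an efficient pair. One new Stage-I route changes $D$ by at most $a$, so Theorem 6 gives

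$$y(x-)-y(x)\le w\qquad(x^*<x\le x_\infty).\tag{11}$$

### The Number of Pairs and the Optimal Pair

**Theorem 7** For every $\varepsilon>0$, whp

$$(1-\kappa\gamma^+)^+-\varepsilon\le\frac{\ln Z_n}{\ln n}\le(1-\kappa\gamma)^++\varepsilon .$$

*Proof* It suffices to obtain errors $O(\varepsilon)$ for small $\varepsilon$.

For the lower bound we may assume $\kappa\gamma^+<1$. Put $x_1=(\kappa+\varepsilon)L/n$, which exceeds $x^*$ whp, and $\mu=1-(\kappa+\varepsilon)\gamma^+-\varepsilon$. Theorem 5(ii) gives

$$\Delta(y(x_1))\le-n^\mu .$$

One Stage-II route changes $D$ by at most $c$, so $D(x_\infty,y(x_\infty))>-c$. Theorem 5(iii) then gives

$$\Delta(y(x_\infty))\ge-c-an^\varepsilon .$$

By (11) and (F3), each jump of $y(\cdot)$ changes $\Delta(y(\cdot))$ by at most $cL^5$. Hence there are at least $n^\mu/(2cL^5)$ jumps in $(x_1,x_\infty]$.

For the upper bound put

$$x_2=(\kappa-\varepsilon)L/n,\qquad M=\big\lceil an^{(1-(\kappa-\varepsilon)\gamma)^++\varepsilon}\big\rceil,\qquad\bar y=\min(y_+,\beta+Mw).$$

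Theorem 5(iii) gives $D(x_2,\beta)\le M$. Theorems 5(i) and 6, with (6), now give $D(x_2,\bar y)\le0$. By (F3), at most $ML^5$ efficient pairs have $y\le\bar y$.

Let $(x,y)$ be efficient with $y>\bar y$. Some set violates (2) at $(x,y-)$. Feasibility implies $x\ge\alpha\ge x_0$ and $\max(x,y)\ge\max(\alpha,\tau_1)>x_2$. The violating set cannot be large, for the following reasons.

- If $x\ge x_2$, then $D(x,y-)\le D(x_2,\bar y)\le0$.
- If $x<x_2$, then $y>x_2$, and (F1) gives $D(x,y-)\le bn-(a+c)(m-n_0)<0$.

By Theorem 4, a single destination $j$ violates (2) at $(x,y-)$. Therefore $d_j(x_2)<C$, and $y$ is one of the $\lceil C\rceil$ smallest entries of column $j$. The expected number of destinations with $d_j(x_2)<C$ is

$$n^{1-\rho(\kappa-\varepsilon)+o(1)}\le n^{\rho\varepsilon+o(1)}.$$

Markov's inequality completes the proof. ■

**Remark** The pairs in the lower bound have Stage-II times below every feasible Stage-I time. The procedure of Sonia, Malhotra and Puri passes through such pairs one at a time, and so records all of them.

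**Theorem 8** If $\kappa\gamma>1$, then $Z_n/\ln\ln n\to k_1+k_2-2k_0$ in probability.

*Proof* The hypothesis forces $\rho<1$. Let

$$\mathcal R=\{(x,y):a\,d_j(x)+c\,d_j(y)\ge b\text{ for all }j\}.$$

We first show that whp the feasible set is

$$\mathcal R\cap\{x\ge\alpha,\ y\ge\beta\}.\tag{12}$$

These conditions are necessary. Conversely, they imply $\max(x,y)\ge\tau_1$, so no small set violates (2), by Theorem 4. Choose $\xi\in(1/\gamma,\kappa)$. If $x\ge x_\xi$, Theorem 5(iv) excludes large violators. If $x<x_\xi$, then $y\ge\tau_1$, and (F1) excludes them as in the preceding proof.

Put $\tau=\tau_{k_0}$. Then $(\tau,\tau)\in\mathcal R$, and all points of $\mathcal R$ have $\max(x,y)\ge\tau$. At most two minimal points have $\max(x,y)=\tau$. We count those with $x>\tau$. The count for $y>\tau$ follows by exchanging $a$ and $c$.

For $x\ge\tau$, let $\psi(x)$ be the least $y\ge0$ with $(x,y)\in\mathcal R$. The points to be counted are the jumps of $\psi$. Put $e(d)=\lceil(b-ad)/c\rceil$, so that $1\le e(d)\le k_0$ for $k_0\le d<k_1$. For $\tau\le x<\tau_{k_1}$, the value $\psi(x)$ is the maximum, over columns with $d_j(x)<k_1$, of the $e(d_j(x))$-th smallest entry. Call the maximizing column the *leader*. For $x\ge\tau_{k_1}$, we have $\psi(x)=0$.

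Let $\chi(x)=1$ if there is a leader and its degree $d$ satisfies $e(d+1)<e(d)$. Otherwise let $\chi(x)=0$. A jump occurs exactly when $\chi=1$ and the leader receives another route. The jump intensity is therefore $(m-d)\chi(x)$.

Write $x(s)=(L+s\ln L)/m$. For fixed $s_1<s_2$, the number of jumps in $(x(s_1),x(s_2)]$ minus its compensator has mean zero and variance $O(\ln L)$. Thus that number is whp

$$\Big(\int_{s_1}^{s_2}\chi(x(s))\,ds+o(1)\Big)\ln L .\tag{13}$$

Fix a non-integer $s\in(k_0-1,k_1-1)$ and put $x=x(s)$. By (F2), whp no column has degree below $s$. Given that a column has degree $d$, its $d$ entries below $x$ are independent with density $(1+o(1))/x$.

Let $s<d<k_1$ and $r>0$. The number of columns of degree $d$ whose $e(d)$-th entry exceeds $x(1-L^{-r})$ is therefore binomial, with mean of order

$$L^{d-s-r(d-e(d)+1)}.$$

Hence the largest $e(d)$-th entry among columns of degree $d$ is whp $x(1-L^{-r_d+o(1)})$, where

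$$r_d=\frac{d-s}{d-e(d)+1}.$$

Since $s>k_0-1\ge e(d)-1$, we have $r_d<1$. If $e(d+1)=e(d)$, then $d+1<k_1$ and $r_{d+1}>r_d$, so a column of degree $d$ is whp not the leader. Consequently, whp

$$\chi(x(s))=1,\qquad\psi(x(s))=(1-o(1))L/m .\tag{14}$$

For fixed $s$ outside $[k_0-1,k_1-1]$, (F2) gives $\chi(x(s))=0$ whp. Also whp all jumps lie between $x(k_0-2)$ and $x(k_1)$. By (13) and bounded convergence, $\psi$ has $(k_1-k_0+o(1))\ln L$ jumps.

It remains to impose $x\ge\alpha$ and $y\ge\beta$. Every minimal point of (12) is the image of a minimal point of $\mathcal R$ under $(x,y)\mapsto(\max(x,\alpha),\max(y,\beta))$. So the restriction cannot increase the count.

If $k_1>k_0$, then by (14) the jumps before $x(k_1-1-\varepsilon)$ have both coordinates $(1-o(1))L/m$. Since $\rho<1$, both exceed $\max(\alpha,\beta)\sim L/n$, and these points survive. By (13), only $(\varepsilon+o(1))\ln L$ jumps come later. The same holds on the other branch. Letting $\varepsilon\to0$ gives the result. ■

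**Theorem 9** Whp the unique optimal pair is $(x^*,y(x^*))$, and the optimal value is

$$x^*+\frac{\lambda^*+o(1)}n .$$

*Proof* The stated pair is feasible and $y(x^*)$ lies in the window, so it has the stated value.

Consider a feasible pair with $x<x^*$. Since $x\ge\alpha_0$, we have $x^*=\tau_{k_1}$. The destination attaining $\tau_{k_1}$ cannot be filled in Stage-I alone, so $y$ is at least the smallest entry of its column.

This entry whp exceeds $\sqrt L/n$. For $k_1=1$ it equals $\tau_1$. For $k_1>1$, given the column and $\tau_{k_1}$, the $k_1-1$ smaller entries are independent and asymptotically uniform on $[0,\tau_{k_1}]$. Thus $\min(x,y)\ge\sqrt L/n$. By (F2),

$$\max(x,y)\ge\tau_1\ge x^*-O(\ln L)/n .$$

Hence $x+y>x^*+y_+$. Pairs with $x>x_\infty$ also satisfy this inequality.

It remains to exclude the jumps of $y(\cdot)$ in $(x^*,x_\infty]$. Reveal the routes in increasing order of time; then $x^*$ is a stopping time. At time $x\ge x^*$, the value $y(x)\le y_+<x$ is already determined.

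Choose, by a fixed rule, a large maximizer $K$ of $f_{x,y(x)-}$. Its value is positive, and remains positive until a route appears between $K$ and $S=I\setminus N_x(K)$. No jump can occur before then. Theorem 5(i) and (iii), with $\xi=3/4$ and $\varepsilon=\gamma/4$, give $|S|\le n^{1-\gamma/2}$.

Stop the process if this bound fails or $y(x)$ is outside $(y_-,y_+]$; whp this never happens. The stopped jump process has intensity at most $n^{2-\gamma/2}$, and so is dominated by a Poisson process of that rate.

By (11), the $k$-th jump can give a value at most $x^*+y(x^*)$ only if it occurs by time $x^*+kw$. The probability that this happens for some $k$ is at most

$$o(1)+\sum_{k\ge1}\frac{(n^{2-\gamma/2}kw)^k}{k!}\le o(1)+\sum_{k\ge1}\big(eL^4n^{-\gamma/2}\big)^k=o(1).$$

This completes the proof. ■

## Algorithm

**Step 1** Find the $\lceil a/b\rceil$-th smallest entry of each row and the $\lceil b/a\rceil$-th smallest entry of each column. Let $x^*$ be the largest of these numbers.

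**Step 2** By binary search over the route times, find the least $y$ for which $(x^*,y)$ is feasible, using the flow test in Theorem 1. If there is none, report failure.

**Step 3** Return the corresponding schedule.

The algorithm uses $O(\log n)$ maximum flow computations. By Theorem 9, its output is whp optimal in the random model. It is not guaranteed to be optimal on an arbitrary instance.

## Numerical Illustration

Take $b=c=1$ and $a>3/e-1$. With $u=\Pr(X=1)$ and $v=\Pr(Y=1)$, equations (3) at $\delta=0$ and the function $\Phi$ become

$$u=e^{-\rho\lambda v},\qquad v=e^{-\lambda u},\qquad\Phi=u+\rho v+\rho\lambda uv-\rho .$$

A maximizing solution at $\lambda^*$ has $\Phi=a\rho$. Writing $r=1+a-v+v\ln v$, this gives

$$u=v^{v/r},\qquad\rho=u/r,\qquad\lambda^*=-(\ln v)/u .$$

Now

$$\frac{d\ln\rho}{dv}=\frac{1+a-v(1-\ln v+\ln^2v)}{r^2}\ge\frac{1+a-3/e}{r^2}>0 .$$

So $\rho$ determines $v$ and the maximizing solution is unique. Therefore $\gamma=\gamma^+=u$, and $\kappa\gamma=\max(u,r)$.

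Let $a=1/2$. After scaling, this is the problem with intervals $[1,3]$ and demands $2$, and the admissible range is $2/3<\rho<2$. The transition occurs at $r=1$, that is, at $v=0.1866\ldots$ and $\rho=0.731\ldots$. Below it, $Z_n\sim\ln\ln n$. Above it, $Z_n$ grows as a power of $n$. Table 1 gives rounded values obtained from these formulas.

| $\rho$ | $\lambda^*$ | $\gamma$ | Growth of $Z_n$ |
|---|---|---|---|
| 0.7 | 2.857 | 0.829 | $\ln\ln n$ |
| 0.8 | 1.673 | 0.624 | power, exponent 0.219 |
| 1.0 | 0.870 | 0.596 | power, exponent 0.404 |
| 1.5 | 0.207 | 0.767 | power, exponent 0.233 |

Table 1

In every row of the table, the optimal Stage-I time is whp the first time at which each source has one route and each destination has two.

## Concluding Remarks

a. In the present model, the bound of Sonia, Malhotra and Puri on the number of steps has order $n\ln n$. The number of efficient pairs is whp at most $n^{1-\gamma+o(1)}$. The very small counts in their experiments nevertheless do not persist for large square problems of this model.

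b. Even when the number of pairs grows as a power of $n$, whp the optimal one is identified by Step 1 and a single bottleneck computation.

c. For the null set of parameters with $\gamma<\gamma^+$, only the two bounds of Theorem 7 are proved. At $\kappa\gamma=1$, only $Z_n=n^{o(1)}$ is proved. Unequal intervals and unequal demands have not been treated.
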